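\documentclass[12pt,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{definition}{\bf Definition}
\newcommand{\bv}[1]{\mathbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Jmin}{\bar J_{\min}}
\newcommand{\Jseq}{\bar J_{\mathrm{seq}}}

\title{Linear-time and sequential strategies for the finite-dimensional Witsenhausen counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Grover, Park and Sahai showed that linear and lattice-based strategies come within a constant factor of the optimal cost of the $m$-dimensional Witsenhausen counterexample, uniformly in $m$ and in the problem parameters. Their controllers search for nearby lattice points in $\R^m$. This paper asks how simple the controllers can be made without losing that guarantee. In every dimension we construct a codebook, in general not a lattice, whose quantization radius is at most $5$ times its decoding radius. After polynomial-time preprocessing, its quantizer and its decoder each use $O(m)$ arithmetic operations. This gives linear-time strategies within a factor of $500$ of the optimal cost for all parameters. We then show that the first controller cannot be made sequential. If each coordinate of its input may depend only on the state coordinates read so far, the optimal cost equals, within absolute constant factors, the average of the unrestricted optimal costs in dimensions $1,\dots,m$. In the worst case over the parameters, this is a loss of $\Theta(\log m)$. In particular, no choice of lattices and bases gives a uniform constant factor under nearest-plane quantization.
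\end{abstract}

\section{Introduction}

Controllers that see different things may have to communicate through the plant. Witsenhausen~\cite{Wit} showed in 1968 that this can make linear laws suboptimal in a two-stage LQG problem, and Mitter and Sahai~\cite{MS} showed that quantization can beat linear laws by an arbitrarily large factor. Exact results remain scarce, although the region where linear laws are optimal in the scalar problem was recently determined~\cite{LuLi}.

Another line of work seeks approximate optimality. Grover and Sahai~\cite{GS} obtained constant-factor guarantees in the limit of infinite vector length, and Grover, Wagner and Sahai~\cite{GWS} reduced the factor numerically to $1.3$. Grover, Park and Sahai~\cite{GPS} treated every finite length $m$. Their factor is $100\xi^2$, where $\xi$ is the packing-covering ratio of the lattice used. With $\xi\le4$, this is at most $1600$ for all $m$, all input weights $k^2$ and all state variances $\sigma_0^2$.

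That guarantee ignores computation. Lattices with $\xi\le3$ exist in every dimension~\cite{Rogers}, and $\xi\le2+o(1)$ is possible for large $m$~\cite{Butler}. However, the general algorithms known for finding a nearest lattice point take exponential time. Short blocks do not help uniformly, because decoding errors must have probability of order $k^2$, and the block length must then grow with $\ln(1/k)$. A tradeoff between controller complexity and cost is observed numerically in~\cite[Sec.~VI]{GPS}. Is such a tradeoff forced on any strategy that keeps a uniform factor?

The difficulty is that one set of points must be easy to quantize to and easy to decode. Micciancio~\cite{Mic} raised the problem of finding lattices that combine small $\xi$ with efficient closest-vector algorithms. Constructive packings of density $2^{-O(m)}$ go back to Litsyn and Tsfasman~\cite{LT}. Ducas and Pierrot~\cite{DP} and Mook and Peikert~\cite{MP} decode lattices in polynomial time to within factors $O(\log m)$ and $O(\sqrt{\log m})$ of Minkowski's bound, and the factor is reduced further in~\cite{KM}. These results concern packing and decoding. We know of no earlier construction with a polynomial-time quantizer and a polynomial-time decoder whose worst-case radii have a bounded ratio.

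The usual fast quantizer is Babai's nearest-plane rule~\cite{Babai}, or successive cancellation, which commits to one coordinate at a time. In control terms it is a causal first controller. Such controllers are studied by Zhao, Oechtering and Le Treust~\cite{ZOL1,ZOL2} in the limit $m\to\infty$. We will see that the finite-length cost of causality is concentrated in the last coordinates, an effect which that limit removes.

In this paper we settle both the running time and the cost of sequential operation, up to constant factors. Section~\ref{sec:notation} states the problem. Section~\ref{sec:upper} constructs a codebook with ratio at most $5$ and linear-time algorithms. The first controller quantizes coarsely in short blocks, computes a short tag of the result, and writes the tag into the fine digits of the same vector. Section~\ref{sec:lower} extends the sphere-packing argument of~\cite{GPS} to a lower bound on the \emph{geometric} mean of the costs of the coordinates. Section~\ref{sec:ratio} combines the two to obtain the factor $500$. Section~\ref{sec:seq} shows that the optimal sequential cost satisfies
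\[
\Jseq(m)\;\asymp\;\frac1m\sum_{j=1}^m\Jmin(j)
\]
for all $m$, $k$ and $\sigma_0$, where $\Jmin(j)$ is the unrestricted optimum in dimension $j$.

For a concrete comparison, take $k=e^{-m}$ and $\sigma_0^2=m$. Forcing the state to zero costs $k^2m$. The best sequential strategy costs order $k^2\ln m$, however much computation it uses. The optimal cost is of order $k^2$, and a linear-time strategy attains that order.

Several ingredients are borrowed. Hiding a description of a signal in its own fine digits is known in watermarking~\cite{FG,MWC}. We also use multilevel concatenation~\cite{BZ}, generalized minimum-distance decoding~\cite{Forney}, distance amplification by expanders~\cite{AEL,GI}, and expander decoding with recursive compression~\cite{SS,Spielman,XH}. We prove the versions that we need. Section~\ref{sec:conclusions} lists the limitations of the results.

\section{Notation and problem statement}
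\label{sec:notation}

Fix $k,\sigma_0>0$. The state $\bv X_0\sim\mathcal N(0,\sigma_0^2\mathbb I_m)$ and the noise $\bv Z\sim\mathcal N(0,\mathbb I_m)$ are independent. A strategy is a pair $\gamma=(\gamma_1,\gamma_2)$ of measurable maps, with
\[
\bv U_1=\gamma_1(\bv X_0),\qquad \bv X_1=\bv X_0+\bv U_1,\qquad
\widehat{\bv X}_1=\gamma_2(\bv X_1+\bv Z).
\]
The cost of coordinate $i$ and the total cost are
\[
J_i=k^2\E[U_{1,i}^2]+\E[(X_{1,i}-\widehat X_{1,i})^2],\qquad
\bar J^{(\gamma)}=\frac1m\sum_{i=1}^mJ_i .
\]
The infimum of $\bar J^{(\gamma)}$ is $\Jmin(m)$. The \emph{zero-forcing} strategy $\bv U_1=-\bv X_0$ costs $k^2\sigma_0^2$. The \emph{zero-input} strategy, with linear estimation, costs $\sigma_0^2/(1+\sigma_0^2)$. Throughout,
\[
\bar k=\min\{k,1\},\qquad T=\ln(1/\bar k),\qquad
s_j=\max\{1,T/j\},\qquad p_j=\min\{\sigma_0^2,s_j\}.
\]
We write $H_m=\sum_{j\le m}1/j$, and $\asymp$ means equality within positive absolute constant factors.

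\begin{definition}[Sequential strategies]
Let $B$ divide $m$. A strategy is \emph{$B$-sequential} if, for every $i$, the first $iB$ coordinates of $\bv U_1$ depend only on the first $iB$ coordinates of $\bv X_0$. The second controller is unrestricted. \emph{Sequential} means $1$-sequential, and $\Jseq(m)$ is the infimum of the cost over sequential strategies.
\end{definition}

The problem is rotation invariant, so any fixed orthonormal basis may be used in this definition. Nearest-plane quantization is sequential in the reversed Gram--Schmidt basis. So are its scaled, dithered and dirty-paper variants.

Time is counted in unit-cost operations. These are real arithmetic, comparison and rounding, and operations on $O(\log m)$-bit words. Our algorithms use tables that depend only on $m$ and are computed beforehand in deterministic polynomial time. A decoder run on an invalid input is stopped when its time bound expires.

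\section{Self-embedding quantization strategies}
\label{sec:upper}

\begin{definition}[Quantizer--decoder pair]
Measurable maps $Q,D:\R^m\to\R^m$ form a \emph{pair with radii $(r_c,r_p)$} if, for every $\bv x$,
\[
\|Q(\bv x)-\bv x\|\le r_c,\qquad\text{and}\qquad
D(Q(\bv x)+\bv z)=Q(\bv x)\ \text{ whenever }\|\bv z\|<r_p .
\]
The \emph{ratio} of the pair is $\xi=r_c/r_p$.
\end{definition}

The image of $Q$ is the codebook. Its covering radius is at most $r_c$, and its packing radius is at least $r_p$.

\begin{theorem}
\label{thm:pair}
For every $m$ there is a quantizer--decoder pair in $\R^m$ with $\xi\le5$, in which both maps take $O(m)$ time.
\end{theorem}

The proof uses four lemmas, which are proved in the appendices. The first supplies a digit expansion in a fixed dimension. Put $\theta_l=3^{l/10}$ and $\delta_l=1/\theta_l$.

\begin{lemma}
\label{lem:inner}
For every sufficiently large $a$, with $b=20a$, there are lattices $\Lambda_0\supset\Lambda_1\supset\cdots$ in $\R^b$ and digit maps $\phi_l:\Lambda_0\to\F_3^a$ with these properties.
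\begin{enumerate}
\item[(a)] The map $(\phi_0,\dots,\phi_{l-1})$ induces a bijection from $\Lambda_0/\Lambda_l$ to $(\F_3^a)^l$. The maps $\phi_0,\dots,\phi_9$ are additive.
\item[(b)] Every nonzero vector of $\Lambda_l$ has squared length at least $0.99\,\theta_l$.
\item[(c)] The squared covering radius of $\Lambda_{10}$ is at most $3.03$.
\end{enumerate}
\end{lemma}

The second lemma protects arbitrarily many coarse digits with one short tag. It is essential that $\eta$ does not depend on the lattice or its dimension.

\begin{lemma}
\label{lem:tag}
For every $\epsilon>0$ there is $\eta\in(0,1)$ such that the following holds. For every lattice $\Gamma\subset\R^b$ of minimum distance at least $1$, and every $n\ge1$, there is a map $\tau:\Gamma^n\to\{0,1\}^{\lfloor\epsilon bn\rfloor}$ such that
\begin{enumerate}
\item[(a)] $\tau(\bv v)$ can be recovered from any copy with at most $\eta n$ wrong bits;
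\item[(b)] $\bv v$ can be recovered from $\tau(\bv v)$ and any $\tilde{\bv v}\in\Gamma^n$ with $\sum_j\|\tilde v_j-v_j\|\le\eta n$.
\end{enumerate}
For fixed $\epsilon$ and $\Gamma$, the map and both recoveries take $O(n)$ time.
\end{lemma}

The third lemma gives nearly optimal protection for one digit. A \emph{$\delta$-corruption} of a word in $(\F_3^a)^n$ is a copy in which twice the number of wrong symbols, plus the number of erased symbols, is at most $\delta n$. A \emph{trit} is an element of $\F_3$.

\begin{lemma}
\label{lem:mds}
For every $\epsilon\in(0,1/20]$ there is $a_0$ such that the following exist for every multiple $a$ of $a_0$, every $\delta\in(0,0.9]$ and all large $n$.
\begin{enumerate}
\item[(a)] A map $S$ from $(\F_3^a)^n$ to strings of a fixed length of at most $(\delta+\epsilon)an$ trits, such that $\bv u$ can be recovered from $S(\bv u)$ and any $\delta$-corruption of $\bv u$.
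\item[(b)] A map $F:\F_3^N\to(\F_3^a)^n$ with $N\ge(1-\delta-\epsilon)an$, such that $w$ and the sign $\varsigma=\pm1$ can be recovered from any $\delta$-corruption of $\varsigma F(w)$.
\end{enumerate}
For fixed $\epsilon$, $a$ and $\delta$, the maps and the recoveries take $O(n)$ time.
\end{lemma}

The last lemma converts this protection into protection against Euclidean noise. Digit maps are applied block by block.

\begin{lemma}
\label{lem:gmd}
Fix $l\ge1$. Let $\bv y=\bv u+\bv z$, with $\bv u\in\Lambda_0^n$ and $\|\bv z\|^2\le0.245n$. Suppose that $\bv u$ is known modulo $\Lambda_l^n$ and that $\phi_l(\bv u)$ lies in a known set $\mathcal C$. Suppose also that the words of $\mathcal C$ can be recovered from their $\delta_l$-corruptions in $O(n)$ time, by an algorithm that either fails or outputs a word of $\mathcal C$. Then $\phi_l(\bv u)$ can be found from $\bv y$ in $O(n)$ time.
\end{lemma}

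\begin{IEEEproof}[Proof of Theorem~\ref{thm:pair}]
We choose the constants in the following order. Take $\eta$ from Lemma~\ref{lem:tag} for $\epsilon=1/200$. Take $L>10$ with $\theta_L\ge1/\eta$. Put $\epsilon_1=1/(10L)$, and take $a_0$ from Lemma~\ref{lem:mds} for $\epsilon_1$. Finally, take a multiple $a$ of $a_0$ large enough for Lemma~\ref{lem:inner}. All of these are absolute constants. Let $S_l$ and $F_l$ be the maps of Lemma~\ref{lem:mds} for $\delta=\delta_l$, noting that $\delta_l<0.9$ for $l\ge1$. Assume first that $m=bn$ with $n$ large, and split $\bv x$ into blocks $x_1,\dots,x_n\in\R^b$.

\emph{The quantizer.} Let $v_j$ be a point of $\Lambda_{10}$ nearest to $x_j$. Write $v_j=\rho_j+v'_j$, where $\rho_j$ is a fixed representative of the coset $v_j+\Lambda_L$ and $v'_j\in\Lambda_L$. Form the string
\[
\Big(S_{10}(\phi_{10}(\bv v)),\ \dots,\ S_{L-1}(\phi_{L-1}(\bv v)),\ \tau(\bv v'/\lambda_L)\Big),
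\qquad \lambda_L=\sqrt{0.99\,\theta_L},
\]
where $\tau$ is the tag for $\Gamma=\Lambda_L/\lambda_L$, stored at one bit per trit. The string has at most $an\big(0.1+\sum_{l=10}^{L-1}(\delta_l+\epsilon_1)\big)$ trits. The codes $F_1,\dots,F_9$ together accept at least $an\sum_{l=1}^9(1-\delta_l-\epsilon_1)$ trits. The string fits, because
\[
\sum_{l\ge1}\delta_l+L\epsilon_1+0.1=\frac1{3^{1/10}-1}+0.2<8.82<9 .
\]
Pad it and cut it into messages $w_1,\dots,w_9$. Let $c_j$ be a shortest vector of $\Lambda_0$, chosen by a fixed rule, with $\phi_0(c_j)=0$ and $\phi_l(c_j)=F_l(w_l)_j$ for $1\le l\le9$. These conditions specify a coset of $\Lambda_{10}$, so $\|c_j\|^2\le3.03$. Choose $\varsigma=\pm1$ with $\varsigma\langle\bv x-\bv v,\bv c\rangle\ge0$, and put
\[
Q(\bv x)=\bv v+\varsigma\bv c .
\]
Then $\|Q(\bv x)-\bv x\|^2\le\|\bv x-\bv v\|^2+\|\bv c\|^2\le6.06n$.

\emph{The decoder.} Let $\bv y=Q(\bv x)+\bv z$ with $\|\bv z\|^2\le0.245n$. By additivity, $\phi_0(Q(\bv x))=0$ and $\phi_l(Q(\bv x))=\varsigma F_l(w_l)$ for $1\le l\le9$. Apply Lemma~\ref{lem:gmd} for $l=1,\dots,9$ in turn, with $\mathcal C=\{\pm F_l(w)\}$. This recovers $\varsigma$ and all the $w_l$, hence $\bv c$ and the embedded string.

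Subtracting $\varsigma\bv c$ leaves $\bv v+\bv z$. Apply Lemma~\ref{lem:gmd} to $\bv v$ for $l=10,\dots,L-1$, with $\mathcal C$ the set of words having the known value of $S_l$. Membership in this set is checked by recomputing $S_l$. This recovers every $\rho_j$.

Now round $v'_j+z_j$ to a nearest point $\tilde v'_j$ of $\Lambda_L$. The error has length at most $2\|z_j\|$, and it is either zero or of length at least $\lambda_L$. Therefore
\[
\sum_j\frac{\|\tilde v'_j-v'_j\|}{\lambda_L}
\le\sum_j\frac{\|\tilde v'_j-v'_j\|^2}{\lambda_L^2}
\le\frac{0.98\,n}{0.99\,\theta_L}\le\eta n .
\]
Lemma~\ref{lem:tag} recovers $\bv v'$, and with it $Q(\bv x)$. There are constantly many stages, and every lattice search is in the fixed dimension $b$. Both maps thus take $O(n)$ time.

\emph{Other dimensions.} For any large $m$, put $n=\lceil m/b\rceil$. Append zeros to the input of each map and delete the appended coordinates from its output. The deleted part of a codeword lies in one block, so its squared length is at most $(2\sqrt{3.03})^2=12.12$. The decoder sees this part as extra noise. We obtain $r_c^2=6.06n$ and $r_p^2=0.245n-12.12$, and so $r_c^2\le25r_p^2$ for large $n$. For the finitely many remaining $m$, use a lattice with $\xi\le3$~\cite{Rogers} and exhaustive search.
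\end{IEEEproof}

A pair is turned into a strategy as in~\cite[Theorem~1]{GPS}.

\begin{theorem}
\label{thm:upper}
Let $k\le1$. A quantizer--decoder pair of ratio $\xi$ in $\R^m$ gives a strategy of cost at most $(7.2\,\xi^2+16)k^2s_m$, with $O(m)$ additional operations. The strategy is sequential if the quantizer is.
\end{theorem}

\begin{IEEEproof}
For a standard Gaussian vector $\bv Z$ in $\R^n$, we have $\E[\|\bv Z\|^2e^{3\|\bv Z\|^2/8}]=4n2^n$. Since $ns_n\ge\max\{n,T\}$ and $\ln2<0.7$,
\begin{equation}
\label{eq:tail}
\E\big[\|\bv Z\|^2;\ \|\bv Z\|^2\ge7.2\,ns_n\big]\le4n\,2^ne^{-2.7ns_n}\le4nk^2 .
\end{equation}
Scale the pair so that $r_p^2=7.2\,ms_m$, and put $\bv X_1=Q(\bv X_0)$. The first-stage cost is at most $7.2\,\xi^2k^2s_m$. On observing $\bv y$, the second controller outputs $D(\bv y)$ if that point is within $r_p$ of $\bv y$, and outputs $\bv y$ otherwise. Its error is zero if $\|\bv Z\|<r_p$, and is otherwise at most $\|\bv Z\|+r_p\le2\|\bv Z\|$. By~\eqref{eq:tail}, the second-stage cost is at most $16k^2\le16k^2s_m$.
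\end{IEEEproof}

\section{Lower bounds on the cost}
\label{sec:lower}

The bound in~\cite{GPS} replaces the noise by a larger test noise and compares a rate with a capacity. We follow that plan, but keep the coordinates separate. This shows that a strategy cannot compensate for many cheap coordinates with a few moderately expensive ones.

\begin{theorem}
\label{thm:lower}
Let $1\le n\le m$. Suppose that the first $m-n$ coordinates of $\bv U_1$ depend only on the first $m-n$ coordinates of $\bv X_0$, a condition that is vacuous for $n=m$. Then
\[
\Big(\prod_{i=m-n+1}^mJ_i\Big)^{1/n}\ge\frac{\bar k^2p_n}{10}.
\]
\end{theorem}

\begin{IEEEproof}
Let $W$ consist of the first $m-n$ coordinates of $\bv X_0$ and of $\bv Z$. By hypothesis, $W$ determines the first $m-n$ observations of the second controller. In the rest of the proof, vectors and indices refer to the last $n$ coordinates. Put $A_i=J_i/\bar k^2$.

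\emph{The test noise.} Let $\bv Z_G$ have i.i.d.\ coordinates and be independent of $(W,\bv X_0)$. If $T\le n$, take them standard Gaussian. If $T>n$, take them uniform on $[-2\sqrt{s_n},2\sqrt{s_n}]$. On that interval the standard Gaussian density is at least $(2\pi)^{-1/2}e^{-2s_n}$, while the uniform density is at most $1/4<(2\pi)^{-1/2}$. In both cases, therefore, the density of $\bv Z_G$ is at most $\bar k^{-2}$ times the density of $\bv Z$. The variance $\sigma_G^2$ and the entropy power $N_G=e^{2h(Z_{G,i})}/(2\pi e)$ of a coordinate satisfy
\begin{equation}
\label{eq:test}
\frac1{N_G}\le\frac{\pi e}{8s_n},\qquad \frac{\sigma_G^2}{N_G}\le\frac{\pi e}6 .
\end{equation}

Run the same strategy with $\bv Y_G=\bv X_1+\bv Z_G$, and call the resulting estimate $\widehat{\bv X}_G$. It is a function of $(W,\bv Y_G)$. By the density bound,
\[
\E[(X_{0,i}-\widehat X_{G,i})^2]\le2\E[U_{1,i}^2]+2\bar k^{-2}\E[(X_{1,i}-\widehat X_{1,i})^2]\le2A_i .
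\]
Also $\E[Y_{G,i}^2]\le(\sigma_0+\sqrt{A_i})^2+\sigma_G^2$.

\emph{Rate and capacity.} Suppose first that all $A_i$ are finite. The coordinates of $\bv X_0$ are independent of each other and of $W$. The Gaussian rate-distortion bound and the maximum-entropy bound~\cite{CT} give
\begin{align}
\sum_i\max\Big\{0,\ln\frac{\sigma_0^2}{2A_i}\Big\}
&\le2I(\bv X_0;\bv Y_G\,|\,W)=2h(\bv Y_G\,|\,W)-2h(\bv Z_G)\nonumber\\
&\le\sum_i\ln\frac{(\sigma_0+\sqrt{A_i})^2+\sigma_G^2}{N_G}.
\label{eq:key}
\end{align}
In particular, every $A_i$ is positive. For every $A>0$,
\[
\big((\sigma_0+\sqrt A)^2+\sigma_G^2\big)\min\Big\{1,\frac{2A}{\sigma_0^2}\Big\}
\le(2\sigma_0^2+\sigma_G^2)\frac{2A}{\sigma_0^2}+2A
=A\Big(6+\frac{2\sigma_G^2}{\sigma_0^2}\Big).
\]
Exponentiating~\eqref{eq:key} and using~\eqref{eq:test}, we get
\[
\Big(\prod_iA_i\Big)^{-1/n}\le\frac6{N_G}+\frac{2\sigma_G^2}{N_G\sigma_0^2}
\le\frac{6.5}{s_n}+\frac3{\sigma_0^2}\le\frac{10}{p_n}.
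\]
If some $J_i$ is infinite, so is the total cost, and we take the product to be infinite.
\end{IEEEproof}

\section{Linear-time strategies attain within a constant factor of the optimal cost}
\label{sec:ratio}

\begin{theorem}[Constant-factor optimality in linear time]
\label{thm:ratio}
For all $m$, $k$ and $\sigma_0$,
\begin{equation}
\label{eq:order}
\tfrac1{10}\,\bar k^2p_m\le\Jmin(m)\le196\,\bar k^2p_m .
\end{equation}
There is a strategy of cost at most $500\,\Jmin(m)$ in which each controller takes $O(m)$ time. The implied constant does not depend on $k$ or $\sigma_0$.
\end{theorem}

\begin{IEEEproof}
Use zero-input if $k\ge1$. Use zero-forcing if $k<1$ and $\sigma_0^2\le196s_m$. Otherwise use Theorems~\ref{thm:pair} and~\ref{thm:upper}. Since $7.2\cdot25+16=196$, the cost in all cases is at most
\begin{equation}
\label{eq:ach}
\bar k^2\min\{\sigma_0^2,196s_m\}.
\end{equation}
Together with Theorem~\ref{thm:lower} for $n=m$ and the arithmetic--geometric mean inequality, this proves~\eqref{eq:order}.

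For the factor $500$, take any strategy of finite cost $\bar k^2A$, so that $A$ is the average of the $A_i$.

\textit{Case 1}: $A\ge\sigma_0^2/400$. Then~\eqref{eq:ach} is at most $400\,\bar k^2A$.

\textit{Case 2}: $A<\sigma_0^2/400$. Apply Jensen's inequality to both sides of~\eqref{eq:key} with $n=m$. The summand on the left is convex in $A_i$ and the summand on the right is concave, so
\[
\frac{\sigma_0^2}{2A}\le\frac{(\sigma_0+\sqrt A)^2+\sigma_G^2}{N_G}
\le\frac{1.1025\,\sigma_0^2+\sigma_G^2}{N_G}.
\]
By~\eqref{eq:test}, $1/A\le2.36/s_m+3/\sigma_0^2$. Hence~\eqref{eq:ach} is at most $(196\cdot2.36+3)\bar k^2A<500\,\bar k^2A$.
\end{IEEEproof}

\section{Sequential strategies lose a logarithmic factor}
\label{sec:seq}

A sequential controller with $j$ coordinates left faces a $j$-dimensional problem. The next theorem shows that it pays for each of these nested problems, and that it need not pay more.

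\begin{theorem}
\label{thm:seq}
The following hold for all $m$, $k$ and $\sigma_0$.
\begin{enumerate}
\item[(a)] If $B$ divides $m$, every $B$-sequential strategy costs at least
$\displaystyle\frac{\bar k^2}{10e}\cdot\frac Bm\sum_{i=1}^{m/B}p_{iB}$.
\item[(b)] Some sequential strategy, with both controllers taking $O(m)$ time, costs at most $\displaystyle C\,\frac{\bar k^2}m\sum_{j=1}^mp_j$, where $C$ is an absolute constant.
\end{enumerate}
Consequently,
\[
\Jseq(m)\asymp\frac1m\sum_{j=1}^m\Jmin(j),
\qquad
\sup_{k,\sigma_0}\frac{\Jseq(m)}{\Jmin(m)}\asymp H_m .
\]
\end{theorem}

\begin{IEEEproof}
(a) Assume that the cost is finite. Let $G_i$ be the average cost of the $i$th block of $B$ coordinates, counted from the end. The arithmetic--geometric mean inequality within each block, followed by Theorem~\ref{thm:lower} with $n=iB$, gives
\[
(G_1\cdots G_i)^{1/i}\ge\bar k^2p_{iB}/10 .
\]
Carleman's inequality~\cite[Theorem~334]{HLP} states that $\sum_i(G_1\cdots G_i)^{1/i}\le e\sum_iG_i$ for nonnegative $G_i$. The total cost is $(B/m)\sum_iG_i$, which proves (a).

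(b) Zero-input suffices for $k\ge1$, so let $k<1$. Number the coordinates from the end. For $0\le i\le I=\lfloor\log_2m\rfloor$, let group $i$ contain the coordinates $j\le m$ with $2^i\le j<2^{i+1}$. Thus group $i+1$ is read before group $i$. Take $\tau$ and $\eta$ from Lemma~\ref{lem:tag} with $\Gamma=\Z$ and $\epsilon=1/2$. The tag of $2^{i+1}$ integers then has $2^i$ bits. Group $I$ is padded with zeros when its tag is computed. Put
\[
t_i=s_{2^i},\qquad r_i^2=7.2\cdot2^it_i,\qquad \Delta_i^2=30\,t_i/\eta .
\]
Note that $t_{i+1}\le t_i\le2t_{i+1}$, and that $t_i\le2s_j$ for $j$ in group $i$.

Call group $i$ \emph{active} if $t_i\le\sigma_0^2$. If $j$ lies in an inactive group, then $\sigma_0^2\le2p_j$. So zero-forcing suffices when no group is active. Otherwise the active groups are those with $i\ge i^*$, for some $i^*$. In that case $\sigma_0^2\ge1$, and every $p_j\ge1$.

\emph{First controller.} On an active group $i$, move the state to
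\[
\Delta_i\big(2\bv v^{(i)}+\bv c^{(i)}\big),\qquad
\bv c^{(i)}=\tau(\bv v^{(i+1)})\ \text{ for }i<I,\qquad \bv c^{(I)}=0,
\]
where each integer entry of $\bv v^{(i)}$ is chosen to minimize the move in its own coordinate. On group $i^*-1$, if there is one, use the same formula with $\bv v^{(i^*-1)}=0$. Force all later groups to zero. This rule is sequential.

An active coordinate $j$ uses power at most $\Delta_i^2\le60p_j/\eta$. An inactive coordinate uses power $O(\sigma_0^2)=O(p_j)$, because $t_{i^*-1}\le2\sigma_0^2$. The first-stage cost is therefore $O(k^2\sum_jp_j/m)$.

\emph{Second controller.} Output zero on the groups forced to zero. On every other group, divide the observation by $\Delta_i$ and round it to $2\bv v^{(i)}+\bv c^{(i)}+\bv f$, where $\bv f$ is an integer vector. Let $\bv Z^{(i)}$ be the noise on the group, and let $\mathcal E_i$ be the event $\|\bv Z^{(i)}\|\ge r_i$. Outside $\mathcal E_i$,
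\[
\|\bv f\|_1\le\|\bv f\|^2\le4r_i^2/\Delta_i^2\le\eta2^i .
\]
The parities then yield $\bv c^{(i)}$, by Lemma~\ref{lem:tag}(a). Subtracting it, halving and rounding down gives $\bv v^{(i)}$ with $\ell_1$ error at most $\eta2^i$. For $i=0$ this error is zero, since $\eta<1$. For an active $i\ge1$, it is removed by Lemma~\ref{lem:tag}(b), using the tag $\bv c^{(i-1)}$. That tag is available outside $\mathcal E_{i-1}$. Thus group $i$ is decoded correctly outside $\mathcal E_i\cup\mathcal E_{i-1}$, where $\mathcal E_{-1}=\emptyset$.

Output the decoded group if it is within $r_i$ of the observation, and output the observation otherwise. Since $r_i^2\le2r_{i-1}^2$, the squared error on group $i$ is at most
\[
4\|\bv Z^{(i)}\|^2\,1_{\mathcal E_i}+8\|\bv Z^{(i-1)}\|^2\,1_{\mathcal E_{i-1}} .
\]
Bound~\eqref{eq:tail} with $n=2^i$ applies to every group, including a shorter group $I$. The second-stage cost is hence at most $(12/m)\sum_i4\cdot2^ik^2\le96k^2$. Since all $p_j\ge1$, this proves (b). The time is $O(\sum_i2^i)=O(m)$.

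The first consequence follows from (a), (b) and~\eqref{eq:order}. For the second, $p_j\le(m/j)p_m$ gives the upper bound $O(H_m)$. At $k=e^{-m}$ and $\sigma_0^2=m$, we have $p_j=m/j$, which gives the lower bound.
\end{IEEEproof}

At the same parameters, part (a) shows that $B$-sequential strategies lose a factor of at least $H_{m/B}/(1960e)$. A uniform constant factor therefore requires blocks of length $\Omega(m)$. Comparing part (a) with Theorem~\ref{thm:upper} also gives a purely geometric statement: any pair with a sequential quantizer satisfies $7.2\,\xi^2+16\ge H_m/(10e)$. So its ratio is $\Omega(\sqrt{\log m})$, whereas Theorem~\ref{thm:pair} achieves $5$.

\section{Discussions and conclusions}
\label{sec:conclusions}

The uniform guarantee of~\cite{GPS} needs no more than linear time. It does need a first controller that reads a long stretch of the state before acting. That controller can then use a whole block to protect its last quantization decisions. A sequential controller must protect them with the few coordinates that remain.

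The results have three limitations. First, they are asymptotic statements about computation. The constants hidden in $O(m)$ are very large, and the factor $500$ is not optimized. For large $m$, the bound of~\cite{GPS} is about $400$ when computation is free.

Second, the sequential loss is unbounded only for very small $k$. Since $p_j\le(1+T/j)p_m$, Theorem~\ref{thm:seq} bounds the loss by $O(1+TH_m/m)$. It can grow only when $\ln(1/k)$ is much larger than $m/\log m$.

Third, the codebook of Theorem~\ref{thm:pair} is in general not a lattice, and $Q$ need not return a nearest codeword. The theorem therefore does not settle Micciancio's question~\cite{Mic}. We do not know whether a lattice can have a polynomial-time pair of bounded ratio. Section~\ref{sec:seq} shows that its quantizer could not be the nearest-plane rule. We also do not know whether polynomial-time pairs can approach the ratio $2$ that is available non-constructively.

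\appendices

\section{Proof of Lemma~\ref{lem:inner}}

Let $V_b$ be the volume of the unit ball. Draw $\Lambda_0$ from the $SL_b(\R)$-invariant probability measure on lattices of covolume $V_b$. Then draw a uniformly random group isomorphism
\[
(\phi_0,\dots,\phi_{19}):\Lambda_0/3\Lambda_0\to(\F_3^a)^{20}.
\]
For $l\le20$, let $\Lambda_l$ be the common kernel of $\phi_0,\dots,\phi_{l-1}$ in $\Lambda_0$. Extend the chain by $\Lambda_{l+20}=3\Lambda_l$. For $l\ge20$, define $\phi_l$ by labelling the $3^a$ cosets of $\Lambda_{l+1}$ within each coset of $\Lambda_l$ in any way. This gives (a).

The covolume of $\Lambda_l$ is $V_b3^{al}=V_b\theta_l^{b/2}$. Its law is $SL_b(\R)$-invariant, so it is the unique invariant probability measure at that covolume. By Siegel's mean value theorem~\cite{Siegel}, the expected number of nonzero points of $\Lambda_l$ in a ball equals the volume of the ball divided by the covolume. Hence (b) fails for a given $l$ with probability at most $0.99^{b/2}$. By scaling, only $0\le l<20$ need be checked.

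By~\cite[Corollary~1.4]{ORW}, such a random lattice has covering density at most $cb^3$ with probability tending to $1$, for an absolute constant $c$. For $\Lambda_{10}$ this gives squared covering radius at most $3(cb^3)^{2/b}$, which is below $3.03$ for large $b$. A union bound proves the lemma. The inequalities are almost surely strict when they hold, so a small perturbation makes the basis rational.

\section{Proof of Lemma~\ref{lem:tag}}

We use two published constructions, both computable in polynomial time.
\begin{itemize}
\item \emph{Lossless expanders}~\cite{CRVW}. There are constants $d$ and $\alpha\in(0,1)$ such that, for every large power of two $N$, there is a bipartite graph with $N$ left vertices, $N/4$ right vertices and left degree $d$, in which every left set $S$ with $|S|\le\alpha N$ has at least $\frac78d|S|$ neighbors.
\item \emph{Linear-time codes}~\cite{Spielman}. There are constants $C_S,\beta_S>0$ such that, for every $\ell\ge1$, some binary code with $\ell$ message bits and length at most $C_S\ell$ can be encoded, and decoded from $\beta_S\ell$ errors, in $O(\ell)$ time.
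\end{itemize}

\emph{Sparse recovery.} In the expander, merge repeated edges and split the right vertices into vertices of degree at most $4d$. This adds at most $N/4$ vertices and does not reduce expansion. We obtain an $(N/2)\times N$ zero-one matrix $M_N$, padded with zero rows, with at most $d$ ones per column and $4d$ per row.

We claim that there is $\beta\in(0,1)$ such that, over any abelian group, a vector $\bv g$ with $t\le\beta N$ nonzero entries can be recovered from $M_N\bv g$ in $O(N)$ operations. The algorithm is that of~\cite{SS,XH}. Start from $\hat{\bv g}=0$ and keep the residual $M_N(\bv g-\hat{\bv g})$. If it has the same nonzero value in more than $d/2$ rows adjacent to a column $j$, add that value to $\hat g_j$. Each such step reduces the number of nonzero residual entries, which starts at no more than $dt$.

Let $S$ be the support of $\bv g-\hat{\bv g}$. While $|S|\le\alpha N$, at least $2\cdot\frac78d|S|-d|S|=\frac34d|S|$ rows meet $S$ exactly once. This has two consequences. A step is available whenever $S\ne\emptyset$. Also $\frac34d|S|\le dt$, so the support after the next step has size at most $4t/3+1\le3t$. With $\beta\le\alpha/3$, the condition $|S|\le\alpha N$ thus persists, and the algorithm ends with $\hat{\bv g}=\bv g$. All degrees are bounded, so a queue of eligible columns gives time $O(N)$. For the finitely many small $N$, take $M_N=0$ and reduce $\beta$ until $\beta N<1$.

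\emph{The tag.} Pad $\bv v$ with zeros to length $N=2^\nu<2n$. Let $K_0$ be the identity and $K_{i+1}=M_{N/2^i}K_i$ for $i<\nu$. These matrices act on vectors with entries in $\Gamma$. Choose $i_0\ge0$ with $4\cdot2^{-i_0}\lceil\log_22d\rceil\le\epsilon/C_S$, and put
\[
q_i=(2d)^{\max\{i-i_0,0\}},\qquad
\eta=\min\Big\{\frac\beta2(2d)^{-i_0},\ \frac{\beta_S\epsilon}{2C_S}\Big\}.
\]
List the entries of $K_i\bv v$ modulo $q_i\Gamma$, for $0\le i\le\nu$. This takes at most
\[
b\lceil\log_22d\rceil\sum_{i>i_0}(i-i_0)\frac N{2^i}\le\frac{\epsilon bn}{C_S}
\]
bits, hence at most $\ell=\lfloor\epsilon bn/C_S\rfloor$. If $\ell=0$, the list is empty and we set $\tau\equiv0$. Otherwise let $\tau(\bv v)$ be the list, padded to $\ell$ bits, encoded by the linear-time code, and padded again. Since $\beta_S\ell\ge\beta_S\epsilon n/(2C_S)\ge\eta n$, part (a) follows.

\emph{Recovery.} Put $\bv w_i=K_i(\tilde{\bv v}-\bv v)$. From the list and $\tilde{\bv v}$, we know $\bv w_i$ modulo $q_i\Gamma$. Let $\hat{\bv w}_i$ consist of shortest representatives of these residues. An entry is correct whenever the true entry is shorter than $q_i/2$. The column bound gives $\sum_j\|w_{i,j}\|\le d^i\eta N$. So the number of wrong entries of $\hat{\bv w}_i$ is at most
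\[
\frac{2d^i\eta N}{q_i}\le\frac{\beta N}{2^i}.
\]

Work in the group $\Gamma/q_\nu\Gamma$, in which $\bv w_\nu$ is known. Given $\bv w_{i+1}$, we can compute
\[
M_{N/2^i}(\bv w_i-\hat{\bv w}_i)=\bv w_{i+1}-M_{N/2^i}\hat{\bv w}_i ,
\]
and sparse recovery yields $\bv w_i$. Descending to $i=0$ gives $\bv w_0$ modulo $q_\nu\Gamma$. Its entries have length at most $\eta N<q_\nu/2$, so this determines $\bv w_0$, and hence $\bv v$. The modulus $q_\nu$ is polynomial in $N$, so each group operation takes constant time. The total time is $O(\sum_iN/2^i)=O(n)$.

\section{Proof of Lemma~\ref{lem:mds}}

The construction follows~\cite{AEL,GI}, with a marker added to carry the sign. Put $\epsilon'=\epsilon/5$. Take $\tau$ and $\eta$ from Lemma~\ref{lem:tag} for $\epsilon'$ and $\Gamma=\Z$. Trits are read as the integers $0,1,2$, so a wrong trit causes an $\ell_1$ error of at most $2$.

Choose an even $\Delta\ge900/(\eta\epsilon'^2)$. By~\cite[Theorem~1.3]{Alon}, for all large $n$ one can construct in polynomial time a $\Delta$-regular graph on $n$ vertices whose nontrivial eigenvalues have modulus at most $3\sqrt\Delta$. We use its bipartite double cover. Let $a_0=\Delta^2$. View a symbol of $\F_3^a$ as $\Delta$ elements of the field with $3^{a/\Delta}\ge\Delta$ elements, and place the $j$th symbol of a word on the edges of left vertex $j$. Each right vertex then sees a local word of $\Delta$ field elements, or $a$ trits.

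Given a $\delta$-corruption, assign weights $0$, $1$ and $2$ to correct, erased and wrong symbols. These weights have mean at most $\delta$ and variance at most $1$. Call a right vertex \emph{bad} if its neighbors have total weight above $(\delta+\epsilon')\Delta$. The eigenvalue bound and Chebyshev's inequality show that at most
\[
\frac{9\Delta n}{(\epsilon'\Delta)^2}\le\frac{\eta n}{100}
\]
vertices are bad. Fix a Reed--Solomon code of length $\Delta$ with $\varrho=\lceil(\delta+\epsilon')\Delta\rceil\le(\delta+2\epsilon')\Delta$ checks. At a vertex that is not bad, the local word can be recovered in constant time if its syndrome is known. Local decoding therefore leaves at most $\eta an/100$ wrong trits.

(a) Let $S(\bv u)$ consist of all the local syndromes and the tag of the $an$ trits of $\bv u$. Its length is at most $(\delta+3\epsilon')an$. Local decoding followed by Lemma~\ref{lem:tag}(b) recovers $\bv u$.

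(b) Put $N=\lceil(1-\delta-\epsilon)an\rceil\ge an/20$. For large $n$, the string $(w,\tau(w))$ has at most $(1-\delta-3\epsilon')an$ trits. Give each right vertex a marker equal to $1$ and $\Delta-\varrho-1\ge(1-\delta-3\epsilon')\Delta$ field elements of the padded string. Encode these with the Reed--Solomon code, and let $F(w)$ be the resulting word on the edges.

By linearity, the local words of $-F(w)$ are also codewords, with marker $-1$. After local decoding, a majority of the markers therefore gives $\varsigma$. Once the sign is removed, $(w,\tau(w))$ has at most $\eta an/100\le\eta N/5$ wrong trits. Parts (a) and (b) of Lemma~\ref{lem:tag} recover $w$.

\section{Proof of Lemma~\ref{lem:gmd}}

Put $\lambda^2=0.99\,\theta_l$. Let $\hat u_j$ be a point of the known coset $u_j+\Lambda_l$ nearest to $y_j$, and put
\[
\alpha_j=2\|y_j-\hat u_j\|/\lambda,\qquad \beta_j=2\|z_j\|/\lambda .
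\]
Then $\alpha_j\le\beta_j$. If $\hat u_j\ne u_j$, then also $\alpha_j+\beta_j\ge2$, and so $\beta_j\ge1$.

For each threshold $\vartheta\in\{0.01,0.02,\dots,1\}$, form the word $\phi_l(\hat{\bv u})$ and erase the positions with $\alpha_j^2\ge\vartheta$. For a uniformly chosen threshold, position $j$ is erased with probability between $f_j-0.01$ and $f_j$, where $f_j=\min\{\alpha_j^2,1\}$. Give an erasure weight $1$ and an error weight $2$. If $\hat u_j=u_j$, the expected weight of position $j$ is at most $\beta_j^2$. Otherwise it is at most
\[
2-f_j+0.01\le\beta_j^2+0.01\le1.01\,\beta_j^2 .
\]
Here we used $2-\alpha^2\le(2-\alpha)^2$ when $\alpha_j\le1$, and $\beta_j\ge1$ otherwise. Hence some threshold gives total weight at most
\[
\frac{4.04\,\|\bv z\|^2}{\lambda^2}\le\frac{0.9898\,n}{0.99\,\theta_l}\le\delta_ln .
\]
Running the decoder for all $100$ thresholds thus produces a list of words of $\mathcal C$ that contains $\phi_l(\bv u)$.

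Two distinct words of $\mathcal C$ differ in more than $\delta_ln$ positions. Otherwise, erasing those positions would give a $\delta_l$-corruption of both. Each word on the list specifies a coset of $\Lambda_{l+1}^n$ inside $\bv u+\Lambda_l^n$. The cosets of distinct words are at squared distance greater than $\delta_ln\lambda^2=0.99n>4\|\bv z\|^2$. The correct coset is therefore strictly the nearest to $\bv y$. These distances are computed block by block in $O(n)$ time.

\begin{thebibliography}{99}
\bibitem{Wit} H.~S. Witsenhausen, ``A counterexample in stochastic optimum control,'' \emph{SIAM J. Control}, vol.~6, 1968.
\bibitem{MS} S.~K. Mitter and A.~Sahai, ``Information and control: Witsenhausen revisited,'' in \emph{Learning, Control and Hybrid Systems}, Springer, 1999.
\bibitem{LuLi} Y.~Lu and T.~Li, ``Linear optimality in the Witsenhausen's counterexample,'' arXiv:2610.25853, 2026.
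\bibitem{GS} P.~Grover and A.~Sahai, ``Witsenhausen's counterexample as assisted interference suppression,'' \emph{Int. J. Systems, Control and Communications}, vol.~2, 2010.
\bibitem{GWS} P.~Grover, A.~B. Wagner and A.~Sahai, ``Information embedding meets distributed control,'' arXiv:1003.0520, 2010.
\bibitem{GPS} P.~Grover, S.~Y. Park and A.~Sahai, ``The finite-dimensional Witsenhausen counterexample,'' arXiv:1003.0514, 2010.
\bibitem{Rogers} C.~A. Rogers, ``A note on coverings and packings,'' \emph{J. London Math. Soc.}, vol.~25, 1950.
\bibitem{Butler} G.~J. Butler, ``Simultaneous packing and covering in Euclidean space,'' \emph{Proc. London Math. Soc.}, vol.~25, 1972.
\bibitem{Mic} D.~Micciancio, ``Almost perfect lattices, the covering radius problem, and applications to Ajtai's connection factor,'' \emph{SIAM J. Comput.}, vol.~34, 2004.
\bibitem{LT} S.~N. Litsyn and M.~A. Tsfasman, ``Constructive high-dimensional sphere packings,'' \emph{Duke Math. J.}, vol.~54, 1987.
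\bibitem{DP} L.~Ducas and C.~Pierrot, ``Polynomial time bounded distance decoding near Minkowski's bound in discrete logarithm lattices,'' \emph{Des. Codes Cryptogr.}, vol.~87, 2019.
\bibitem{MP} E.~Mook and C.~Peikert, ``Lattice (list) decoding near Minkowski's inequality,'' arXiv:2010.04809, 2020.
\bibitem{KM} E.~Kirshanova and E.~Malygina, ``Construction-D lattice from Garcia--Stichtenoth tower code,'' \emph{Des. Codes Cryptogr.}, vol.~92, 2024.
\bibitem{Babai} L.~Babai, ``On Lov\'asz' lattice reduction and the nearest lattice point problem,'' \emph{Combinatorica}, vol.~6, 1986.
\bibitem{ZOL1} M.~Zhao, T.~J. Oechtering and M.~Le~Treust, ``Joint communication and control: Causal coordination coding for Witsenhausen counterexample,'' arXiv:2401.16926.
\bibitem{ZOL2} M.~Zhao, T.~J. Oechtering and M.~Le~Treust, ``Zero estimation cost strategy for Witsenhausen counterexample with causal encoder,'' arXiv:2501.18308, 2025.
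\bibitem{FG} J.~Fridrich and M.~Goljan, ``Images with self-correcting capabilities,'' in \emph{Proc. IEEE ICIP}, 1999.
\bibitem{MWC} E.~Martinian, G.~W. Wornell and B.~Chen, ``Authentication with distortion criteria,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, 2005.
\bibitem{BZ} E.~L. Blokh and V.~V. Zyablov, ``Coding of generalized concatenated codes,'' \emph{Probl. Inf. Transm.}, vol.~10, 1974.
\bibitem{Forney} G.~D. Forney, ``Generalized minimum distance decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~12, 1966.
\bibitem{AEL} N.~Alon, J.~Edmonds and M.~Luby, ``Linear time erasure codes with nearly optimal recovery,'' in \emph{Proc. FOCS}, 1995.
\bibitem{GI} V.~Guruswami and P.~Indyk, ``Linear-time encodable/decodable codes with near-optimal rate,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, 2005.
\bibitem{SS} M.~Sipser and D.~A. Spielman, ``Expander codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, 1996.
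\bibitem{Spielman} D.~A. Spielman, ``Linear-time encodable and decodable error-correcting codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, 1996.
\bibitem{XH} W.~Xu and B.~Hassibi, ``Efficient compressive sensing with deterministic guarantees using expander graphs,'' in \emph{Proc. IEEE ITW}, 2007.
\bibitem{CT} T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed., Wiley, 2006.
\bibitem{HLP} G.~H. Hardy, J.~E. Littlewood and G.~P\'olya, \emph{Inequalities}, 2nd~ed., Cambridge Univ. Press, 1952.
\bibitem{Siegel} C.~L. Siegel, ``A mean value theorem in geometry of numbers,'' \emph{Ann. of Math.}, vol.~46, 1945.
\bibitem{ORW} O.~Ordentlich, O.~Regev and B.~Weiss, ``New bounds on the density of lattice coverings,'' arXiv:2006.00340, 2020.
\bibitem{CRVW} M.~Capalbo, O.~Reingold, S.~Vadhan and A.~Wigderson, ``Randomness conductors and constant-degree lossless expanders,'' in \emph{Proc. STOC}, 2002.
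\bibitem{Alon} N.~Alon, ``Explicit expanders of every degree and size,'' arXiv:2003.11673, 2020.
\end{thebibliography}
\end{document}
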